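# Testing Infinite Exchangeability: A Sharp Square-Root Law with Applications to AI Benchmark Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independent blocks of exchangeable data are needed to test whether their law is a de Finetti mixture. Blocks have length $m$ and take values in an alphabet of size $d$, so there are $D=\binom{m+d-1}{d-1}$ possible count vectors. The alternative is that the law is at total variation distance at least $\varepsilon$ from every mixture of i.i.d. laws. For long blocks and small $\varepsilon$, we show that the minimax sample size with error probabilities $\alpha,\beta$ is asymptotic to $(z_\alpha+z_\beta)\sqrt D/(2\sqrt2\,\varepsilon^2)$. This holds from binary alphabets up to alphabets of size proportional to $m$. The same expression governs testing a single uniform law on $D$ points, so the unknown mixing measure has no first-order cost. We also show that the law breaks down: when $m/d$ is small, almost $D$ blocks are necessary. For binary benchmark responses, the number of subjects needed to test the de Finetti model grows as the square root of the number of questions per subject.

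**Keywords:** exchangeability, de Finetti theorem, infinite extendibility, minimax testing, multinomial mixtures, benchmark uncertainty

**AMS 2020 Subject Classifications:** Primary 62G10; Secondary 60G09, 62C20.

## 1 Introduction

De Finetti's theorem allows exchangeable observations to be treated as independent once a latent measure is given. It requires that the observations extend to an infinite exchangeable sequence, and finite exchangeability does not guarantee this. Lin, Frei and de la Peña [14] build concentration inequalities and uncertainty statements for AI benchmarks on this assumption. They support it with correlation diagnostics and stress that these are not formal tests.

A formal test faces a large composite null hypothesis. The mixing measure is arbitrary, and it is not identifiable from blocks of finite length. One can estimate the whole block law and compute its distance to the mixtures, but this takes of order $D/\varepsilon^2$ blocks, where $D$ is the number of count vectors.

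In this paper, we determine the optimal sample size $K^*$ for long blocks, including its leading constant:

$$
K^*\sim\frac{z_\alpha+z_\beta}{2\sqrt2}\cdot\frac{\sqrt D}{\varepsilon^2}.
$$

Theorem 5.1 proves this for $2\le d\le m/C_0$, where $C_0$ is universal, as $\varepsilon\to0$ and the problem grows sufficiently fast. A linear restriction on $d$ is necessary. Theorem 6.1 shows that for every $b<1$, at least $D^b$ blocks are needed when $m$ is large and $m/d$ is small enough.

Two different mechanisms remove the cost of the mixing measure.

- **Large alphabets.** De Finetti mixtures satisfy a mean-value inequality. It lets us learn them in chi-square divergence from about $e^{-cd}\sqrt D$ blocks, which is negligible next to the cost of the test.
- **Small alphabets.** Here that saving disappears. Instead we show that the distance to the mixtures splits into a fine-scale part, detected by repeated count vectors, and a coarse-scale part. The coarse part is controlled by a sum of local terms, which can be estimated without learning the law to the same accuracy.

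Section 7 specializes the result to binary benchmark responses and states what remains open.

## 2 Related Work

Diaconis and Freedman [4] bound the distance from a finitely extendible law to the de Finetti mixtures. Konstantopoulos and Yuan [11] characterize extendibility of a known law. Barber [3] and Lee and Kim [12] avoid infinite extendibility in concentration bounds for weighted sums, at the price of an inflation factor. These works do not test extendibility from samples.

The closest testing result is due to Bădescu and O'Donnell [2]. For blocks of length two they prove a lower bound of order $d/\varepsilon^2$ and note the upper bound $d^2/\varepsilon^2$. Our main results concern growing block length, for which we know of no earlier matching bounds. Hutter [7] tests independence from a single exchangeable sequence. Tian, Kong and Valiant [17] estimate the mixing law of a binomial mixture, and Kania, Wasserman and Balakrishnan [9] test hypotheses about it. Both assume the mixture model that we test.

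Paninski [16] showed that testing uniformity on $D$ points takes of order $\sqrt D/\varepsilon^2$ samples, and sharp constants appear in [5, 10]. Our lower bound in Theorem 5.1 uses his random-sign construction. The added step is to show that his alternatives are far from every mixture.

Several other ingredients are borrowed. Learning in chi-square divergence before testing is the strategy of Acharya, Daskalakis and Kamath [1]. Our learner uses medians of means [15] and convex aggregation [8]. Correcting the bias of a nonsmooth functional by approximation, and the dual method of moment matching, follow [13, 18, 19]. The shifted grid is the device of Hochbaum and Maass [6].

## 3 Setup

**Exchangeable blocks.** Let $d\ge2$, and let $\mathcal T=\{k\in\mathbb Z_+^d:\sum_i k_i=m\}$ be the set of count vectors, so that $|\mathcal T|=D$. An exchangeable law on $\{1,\dots,d\}^m$ is uniform given the count vector. We therefore identify it with a probability vector $P$ on $\mathcal T$. This preserves total variation distance and loses no information.

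Let $p_\theta$ be the multinomial law with parameter $\theta$. By de Finetti's theorem, the infinitely extendible laws form the set

$$
\mathcal M=\Big\{\int p_\theta\,\Pi(d\theta):\ \Pi\text{ a probability measure on the simplex}\Big\}.
$$

**Definition 3.1 (Minimax sample size).** Fix $\alpha,\beta\in(0,1/2)$. Let $K^*=K^*(d,m,\varepsilon)$ be the least number of i.i.d. blocks for which some test has both of the following properties:

- it rejects each $P\in\mathcal M$ with probability at most $\alpha$;
- it accepts each $P$ with $d_{\rm TV}(P,\mathcal M)\ge\varepsilon$ with probability at most $\beta$.

**Example 3.2 (Correlation diagnostics can have no power).** Take the uniform law on binary strings of even parity. Every proper subset of the coordinates is i.i.d. Now consider the event that the number of ones is even and lies in $[m/4,3m/4]$. It has probability $1-o(1)$ under this law, and at most $1/2+o(1)$ under every binomial law. The distance to $\mathcal M$ is therefore at least $1/2-o(1)$.

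**Notation.** We write $z_\alpha=\Phi^{-1}(1-\alpha)$, and

$$
\langle f,g\rangle_W=\sum_k \frac{f(k)g(k)}{W(k)},\qquad \|f\|_W^2=\langle f,f\rangle_W,\qquad \chi^2(P\|W)=\|P-W\|_W^2 .
$$

Constants $c,C>0$ are universal unless indicated, and may change from line to line. If $\pi_\lambda$ is the Poisson mass function, then

$$
p_\theta(k)=\frac{\prod_i\pi_{m\theta_i}(k_i)}{\pi_m(m)},\qquad \pi_m(m)\ge\frac1{e\sqrt m}. \tag{1}
$$

**Poisson sampling.** With a Poisson$(K)$ number of blocks, the frequencies $N_k$ of the count vectors are independent Poisson$(KP(k))$ variables. As $K\to\infty$, passing between Poisson and fixed sample sizes changes $K$ by a factor $1+o(1)$ and the error probabilities by $o(1)$.

## 4 Learning a de Finetti mixture in chi-square divergence

### 4.1 A mean-value inequality

**Lemma 4.1 (Radius and mean-value bounds).** There is a universal $C_0$ such that, for $m\ge C_0d$, there exist a positive probability vector $R$ on $\mathcal T$, a kernel $\kappa\ge0$ with $\sum_k\kappa(k,l)\le1$ for every $l$, and numbers $A,\Lambda\ge1$ satisfying:

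1. $\|p_\theta\|_R^2\le\Lambda$ for every $\theta$.
2. $P(k)\le A\sum_l\kappa(k,l)P(l)$ for every $P\in\mathcal M$ and $k\in\mathcal T$.
3. $A\le C^d$, and both $A\Lambda$ and $\sum_k\max_l\kappa(k,l)$ are at most $M:=Ce^{-cd}\sqrt D$.

*Proof.* Put $n=d-1$. Constants in this proof may depend on a small number $\eta>0$, which is fixed at the end.

*A counting estimate.* Let $u$ be a fixed positive sequence with $u(j)\sim b/\sqrt j$. For $m/d$ large enough,

$$
\sqrt m\sum_{k\in\mathcal T}\prod_i u(k_i)\le Cd^2\big[(1+\eta)\,2\pi b^2\big]^{n/2}\sqrt D. \tag{2}
$$

Indeed, the largest coordinate has $d$ possible positions and contributes a factor at most $C\sqrt{d/m}$. For any $t>0$, the other coordinates contribute at most $e^{tm}(\sum_ju(j)e^{-tj})^n$. The inner sum is asymptotic to $b\sqrt{\pi/t}$ as $t\downarrow0$. Take $t=n/(2m)$ and use $D\ge m^n/n!\ge(em/n)^n/(e\sqrt n)$.

*The radius.* By the local central limit theorem and the bound $\sqrt j\,\pi_\lambda(j)\le1$,

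$$
\sum_j\sqrt j\,\pi_\lambda(j)^2\longrightarrow\frac1{2\sqrt\pi}\qquad(\lambda\to\infty).
$$

Hence there is $j_0\ge1$ such that the sum over $j\ge j_0$ is at most $(1+\eta/2)/(2\sqrt\pi)$ for all $\lambda$. Set $v(j)=j^{-1/2}$ for $j\ge j_0$ and $v(j)=8/\eta$ otherwise. Then $\pi_\lambda\le v$ and

$$
\sum_j\frac{\pi_\lambda(j)^2}{v(j)}\le\frac{1+\eta}{2\sqrt\pi}\qquad\text{for all }\lambda.
$$

Let $R(k)=Z^{-1}\prod_iv(k_i)$, with $Z$ the normalizing constant. For the largest coordinate of $\theta$, we have $\pi_{m\theta_i}^2/v\le\pi_{m\theta_i}\le C\sqrt{d/m}$. Summing freely over the other coordinates and using (1) and (2) gives

$$
\|p_\theta\|_R^2\le CZ\sqrt{md}\Big(\frac{1+\eta}{2\sqrt\pi}\Big)^n\le Cd^3\Big[\frac{(1+\eta)^3}2\Big]^{n/2}\sqrt D=:\Lambda .
$$

*The kernel.* Define the $\eta$-Lipschitz function

$$
r(j)=\max\big\{\tfrac12,\ \min(\eta j,\tfrac43\sqrt j)\big\}.
$$

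Given $k$, obtain independent integers $z_i$ by rounding uniform variables on $[-r(k_i),r(k_i)]$ to the nearest integer. Write $q(k_i,\cdot)$ for the law of $k_i+z_i$. Since $z_i=0$ unless $\eta k_i>1/2$,

$$
|z_i|\le2\eta k_i,\qquad \mathbb Ez_i^2\le\Big(\frac4{3\sqrt3}+\sqrt\eta\Big)^2k_i .
$$

The $z_i$ are symmetric and unimodal, and so are their sums. By Chebyshev's inequality, $\mathbb P(\sum_i z_i=0)\ge c/\sqrt m$. Conditioning on this event preserves the symmetry $z\mapsto-z$. It reweights the law of $z_i$ by a nonincreasing function of $|z_i|$, so it does not increase $\mathbb Ez_i^2$. Let $\kappa_0(k,\cdot)$ be the conditional law of $k+z$.

If $p_\theta(k)>0$, then, with $0/0=0$,

$$
\frac{p_\theta(k)^2}{p_\theta(k+z)\,p_\theta(k-z)}
=\prod_i\frac{(k_i+z_i)!\,(k_i-z_i)!}{(k_i!)^2}
\le\exp\Big(\sum_i\frac{z_i^2}{(1-2\eta)k_i}\Big).
$$

Take logarithms, average over $z$, and apply Jensen's inequality. This gives

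$$
p_\theta(k)\le A_0\sum_l\kappa_0(k,l)p_\theta(l),\qquad
A_0=\exp\Big\{\frac d2\Big(\frac{16}{27}+O(\sqrt\eta)\Big)\Big\}.
$$

The inequality is linear in $p_\theta$, so it holds throughout $\mathcal M$.

It remains to normalize the columns. For integers $j,l$,

$$
q(j,l)=\frac{\big|[j-r(j),j+r(j)]\cap[l-\frac12,l+\frac12]\big|}{2r(j)} .
$$

If this is positive, then $|j-l|\le2r(j)$, so $r(l)/(1+2\eta)\le r(j)\le r(l)/(1-2\eta)$. For a constant radius $r$, the numerators sum over $j\in\mathbb Z$ to $2r$. Thus $\sum_jq(j,l)\le(1+2\eta)/(1-2\eta)$.

For $l\in\mathcal T$, the factor belonging to its largest coordinate is at most $C\sqrt{d/m}$. Therefore

$$
\sum_k\kappa_0(k,l)\le A_1:=C\sqrt d\,\Big(\frac{1+2\eta}{1-2\eta}\Big)^n .
$$

Put $\kappa=\kappa_0/A_1$ and $A=A_0A_1$. Applying (2) with $u=1/(2r)$ and $b=3/8$, we obtain

$$
\sum_k\max_l\kappa(k,l)\le Cd^2\Big[(1+\eta)\frac{9\pi}{32}\Big]^{n/2}\sqrt D,\qquad
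A\Lambda\le Cd^4\Big[\frac{e^{16/27}}2+O(\sqrt\eta)\Big]^{n/2}\sqrt D .
$$

Since $9\pi/32<0.89$ and $e^{16/27}/2<0.91$, a small universal $\eta$ proves part 3. ∎

**Lemma 4.2 (A net).** For $0<\xi\le1$ there is a set $\mathcal N$ of at most $d(Cd\sqrt{m/\xi})^{d-1}$ parameters such that every $\theta$ has some $\theta'\in\mathcal N$ with $\chi^2(p_{\theta'}\|p_\theta)\le\xi$.

*Proof.* Except at one largest coordinate, round each $\sqrt{\theta_i}$ down to a multiple of $h$. Give the remaining mass to the largest coordinate. Each rounded coordinate moves by at most $2h\sqrt{\theta_i}$, so $\chi^2(\theta'\|\theta)\le8d^2h^2$. Now use $1+\chi^2(p_{\theta'}\|p_\theta)=(1+\chi^2(\theta'\|\theta))^m$ with $h^2=\xi/(16d^2m)$. ∎

### 4.2 The estimator

**Theorem 4.3 (Chi-square learning).** Let $m\ge C_0d$ and $0<\delta<1/2$. From at most $Ce^{-cd}\sqrt D\,\delta^{-5}$ blocks one can construct a positive probability vector $\widehat W$ that always satisfies $d_{\rm TV}(\widehat W,\mathcal M)\le\delta$. If $P\in\mathcal M$, then

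$$
\mathbb E\,\chi^2(P\|\widehat W)\le\delta,\qquad
\mathbb E\,\frac{P(B)}{\widehat W(B)}\le\frac{C^d}\delta\quad\text{for every nonempty }B\subset\mathcal T .
$$

*Proof.* Let $q$ be the least even integer exceeding $C_1d(d+\log(1/\delta))$, where $C_1$ is large. We use two independent samples of size $n=\lceil qM\delta^{-4}\rceil$. The construction is defined for any data, and we analyze it for $P\in\mathcal M$.

*Step 1: a weight function.* Let $\widehat P$ be the empirical law of the first sample, and let $\mu(k)=\max_l\kappa(k,l)$. Set

$$
S=\frac13\Big(\kappa\widehat P+\frac qn\,\mu+R\Big),\qquad S_0=\mathbb ES,\qquad Y_k=\frac{S_0(k)}{S(k)}.
$$

By Lemma 4.1, $S$ has mass at most one, $S_0\ge P/(3A)$, and $S_0\ge R/3$.

The variable $X=n(\kappa\widehat P)(k)/\mu(k)$ is a sum of independent $[0,1]$ variables. Let $x$ be its mean. The Chernoff bound $\mathbb P(X\le x/2)\le e^{-x/8}$ and the bound $\operatorname{Var}X\le x$ give

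$$
\mathbb E\Big(\frac{x+q}{X+q}\Big)^q\le2^q+\Big(1+\frac xq\Big)^qe^{-x/8}\le2^q+8^q,\qquad
\mathbb E\Big(\frac{X+q}{x+q}\Big)^2\le2 .
$$

Adding $R$ only moves these ratios toward one. Hence

$$
\|Y_k\|_{L^q}\le C,\qquad\|Y_k^{-1}\|_{L^2}\le C,\qquad\mathbb E\,[P(k)/S(k)]\le CA. \tag{3}
$$

Write

$$
a_\theta=\|p_\theta\|_S^2,\qquad a_\theta^0=\|p_\theta\|_{S_0}^2\le3\Lambda,\qquad V_\theta=\sum_kP(k)\frac{p_\theta(k)^2}{S(k)^2}.
$$

The numbers $\omega_k=p_\theta(k)^2/(a^0_\theta S_0(k))$ are deterministic and sum to one. We have $V_\theta\le3Aa_\theta^0\sum_k\omega_kY_k^2$ and, by Jensen's inequality, $a^0_\theta/a_\theta\le\sum_k\omega_kY_k^{-1}$. Minkowski's inequality and (3) yield

$$
\|V_\theta\|_{L^{q/2}}\le CAa_\theta^0,\qquad\|1/a_\theta\|_{L^2}\le C/a_\theta^0. \tag{4}
$$

*Step 2: inner products.* Take the net of Lemma 4.2 with $\xi=\delta^2/A$. Split the second sample into $2q+1$ groups of size $\lfloor n/(2q+1)\rfloor$. For $\theta\in\mathcal N$, let $T_\theta$ be the median of the group means of the function $p_\theta/S$. Let $e_\theta=|T_\theta-\langle P,p_\theta\rangle_S|$.

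Given $S$, each group mean has variance at most $\sigma^2=CqV_\theta/n$. If $e_\theta>t\sigma$, then at least half of the group means deviate by more than $t\sigma$. For $t\ge1$, this has conditional probability at most $(2/t)^{2q+1}$. Together with (4), this gives

$$
\|e_\theta\|_{L^q}\le\sigma_\theta:=C\sqrt{qAa_\theta^0/n}\le C\delta^2 .
$$

Set $\tau=2\max_\theta\sigma_\theta$ and

$$
\Gamma^2=\sum_{\theta\in\mathcal N}\frac{(e_\theta-\tau)_+^2}{a_\theta}.
$$

We have $\mathbb E(e_\theta-\tau)_+^4\le\tau^{4-q}\sigma_\theta^q\le2^{4-q}\sigma_\theta^4$. By Cauchy–Schwarz and (4),

$$
\mathbb E\,\Gamma^2\le C\,2^{-q/2}A\,|\mathcal N|/M .
$$

Since $\sqrt D\ge(m/d)^{(d-1)/2}$, the powers of $m$ in $|\mathcal N|/M$ cancel, and $\log(|\mathcal N|/M)\le Cd(d+\log(1/\delta))$. For $C_1$ large, therefore, $\mathbb E\,\Gamma^2\le\delta^4/A$.

*Step 3: fitting.* Among mixtures $Q=\sum_{\theta\in\mathcal N}w_\theta p_\theta$, let $\widehat Q$ minimize $\|Q\|_S^2-2\sum_\theta w_\theta T_\theta$. All inner products $\langle p_\theta,p_{\theta'}\rangle_S$ are nonnegative, so $\sum_\theta w_\theta^2a_\theta\le\|Q\|_S^2$. Thus every such mixture satisfies

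$$
\sum_\theta w_\theta e_\theta\le\tau+\Gamma\|Q\|_S .
$$

By Lemma 4.2 and joint convexity of $\chi^2$, some mixture $P'$ over $\mathcal N$ has $\chi^2(P'\|P)\le\delta^2/A$. Comparing the objective at $\widehat Q$ and $P'$ gives

$$
\|\widehat Q-P\|_S^2\le\|P'-P\|_S^2+4\tau+2\Gamma\big(\|\widehat Q\|_S+\|P'\|_S\big).
$$

By the triangle inequality and rearrangement,

$$
\|\widehat Q-P\|_S^2\le C\big(\|P'-P\|_S^2+\tau+\Gamma^2+\Gamma\|P\|_S\big).
$$

From (3), $\mathbb E\|P'-P\|_S^2\le C\delta^2$ and $\mathbb E\|P\|_S^2\le CA$. It follows that $\mathbb E\|\widehat Q-P\|_S^2\le C\delta^2$.

Finally, let $S^\circ\ge S$ be the normalization of $S$, and put $\widehat W=(1-\delta)\widehat Q+\delta S^\circ$. Then $d_{\rm TV}(\widehat W,\mathcal M)\le\delta$, and

$$
\chi^2(P\|\widehat W)\le\frac2\delta\|P-\widehat Q\|_S^2+2\delta^2\Big(2+\frac1\delta\Big).
$$

The right side has expectation at most $C\delta$. By Cauchy–Schwarz, $P(B)/\widehat W(B)$ is at most the $P(\cdot\mid B)$-average of $P/\widehat W$. By (3), this has expectation at most $CA/\delta$. Rescale $\delta$ by a constant and absorb $q$ by decreasing $c$. ∎

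## 5 The square-root law

**Theorem 5.1 (Sharp sample size for testing infinite extendibility).** There are a universal constant $C_0$ and a function $m_0:(0,1)\to\mathbb N$ with the following property. Fix $\alpha,\beta\in(0,1/2)$. Let $(d,m,\varepsilon)$ vary so that $\varepsilon\to0$, $m\ge C_0d$, and at least one of the conditions

$$
\text{(I)}\quad d\ge C_0\log(1/\varepsilon),\qquad\qquad\text{(II)}\quad m\ge m_0(\varepsilon)
$$

holds. Then

$$
K^*(d,m,\varepsilon)=(1+o(1))\,\frac{z_\alpha+z_\beta}{2\sqrt2}\cdot\frac{\sqrt D}{\varepsilon^2}.
$$

The proof occupies the rest of this section. Since $D\ge\max(m,2^{d-1})$, we may take $C_0$ and $m_0$ large enough that $\varepsilon\ge D^{-1/10}$.

### 5.1 A quadratic statistic

Let $W_0$ be a probability vector, let $0<\eta\le1$, and put $W=W_0+\eta/D$. Let $L$ be an orthogonal projection for $\langle\cdot,\cdot\rangle_W$. For an arbitrary law $P$, define

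$$
\chi=\|P-W_0\|_W,\qquad\Delta=\|(I-L)(P-W_0)\|_W^2,\qquad\gamma=\frac\chi{\sqrt\eta},\qquad s=\frac{\sqrt{2D}}K .
$$

**Lemma 5.2.** A Poisson$(K)$ sample gives an unbiased estimator $\widehat\Delta$ of $\Delta$ with

$$
\operatorname{Var}\widehat\Delta\le s^2(1+\gamma)^2+3s\Delta\,(D^{-1/2}+\gamma). \tag{5}
$$

Suppose that $D\to\infty$ and that $\gamma$, $s/\eta$ and $\operatorname{rank}(L)/D$ all tend to zero. Then

$$
\widehat\Delta=\Delta+sZ+o_{\mathbb P}(s+\Delta), \tag{6}
$$

where $\limsup\mathbb P(\pm Z>z)\le1-\Phi(z)$ for every $z>0$.

*Proof.* Put $y_k=(N_k/K-W_0(k))/\sqrt{W(k)}$, $\mu=\mathbb Ey$, $\xi=y-\mu$ and $x_k=P(k)/W(k)$. Then $\|\mu\|_2=\chi$ and $\operatorname{Var}\xi_k=x_k/K$. Also $x_k\le1+|\mu_k|\sqrt{D/\eta}$, so

$$
\|x\|_2\le\sqrt D\,(1+\gamma),\qquad\|x\|_\infty\le1+\gamma\sqrt D .
$$

In these coordinates, $H=I-L$ is a symmetric projection matrix. Define

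$$
\widehat\Delta=y^\top Hy-\sum_k\frac{H_{kk}N_k}{K^2W(k)},\qquad
U(H)=\xi^\top H\xi-\sum_k\frac{H_{kk}N_k}{K^2W(k)}.
$$

Then $\widehat\Delta=\Delta+2\mu^\top H\xi+U(H)$.

For $N\sim\text{Poisson}(\lambda)$, the variable $(N-\lambda)^2-N$ is centered and uncorrelated with $N$. It has variance $2\lambda^2$ and fourth moment at most $C(\lambda^2+\lambda^4)$. Hence $U(H)$ is centered and uncorrelated with the linear term, and

$$
\operatorname{Var}U(H)=\frac2{K^2}\sum_{k,l}H_{kl}^2x_kx_l\le\frac2{K^2}\sum_kH_{kk}x_k^2 .
$$

The linear term has variance at most $4\Delta\|x\|_\infty/K$. This proves (5).

Under the limiting assumptions, the linear term is $o_{\mathbb P}(s+\Delta)$. Moreover $U(H)=U(I)-U(L)$, and the same variance formula gives

$$
\operatorname{Var}U(L)\le2s^2\big(\operatorname{rank}(L)/D+\gamma^2\big)=o(s^2).
$$

Finally, $Z=U(I)/s$ is a sum of independent centered variables with total variance at most $(1+\gamma)^2$. Their fourth moments sum to at most $C(s^2/\eta^2+\|x\|_\infty^2/D)=o(1)$. By Lyapunov's theorem, every subsequential limit of $Z$ is centered normal with variance at most one. ∎

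### 5.2 Fine and coarse scales for a fixed alphabet

Fix $d$ and a small $\zeta>0$. Partition $\mathcal T$ into *boxes* according to the vector $(\lfloor\sqrt{k_i}/\zeta\rfloor)_{i\le d}$. The points $(\sqrt{k_i})_i$ lie on a sphere of radius $\sqrt m$, so there are at most $C_{d,\zeta}\sqrt D$ boxes. Write $\overline f$ for the function obtained by averaging $f$ over each box.

**Lemma 5.3 (Mixtures are flat on boxes).** For $\zeta\le\zeta_0(d)$, every $P\in\mathcal M$ satisfies $\chi^2(P\|\overline P)\le C_d\zeta$.

*Proof.* By joint convexity, it suffices to treat $P=p_\theta$. Coordinates with $\theta_i=0$ vanish throughout every box charged by $P$, and can be ignored.

Let $H_\lambda(j)=j\log(j/\lambda)-j+\lambda$. If $j\ne l$ and $|\sqrt j-\sqrt l|<\zeta\le1/10$, then $j\ge1$ and $|j-l|\le3\zeta\sqrt j$. Multiplying successive Poisson ratios gives

$$
\log\frac{\pi_\lambda(j)}{\pi_\lambda(l)}\le3\zeta\sqrt j\,|\log(j/\lambda)|+C\zeta^2\le C\zeta\,(1+H_\lambda(j)).
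$$

The last step has two cases. If $j\le e^2\lambda$, then $\sqrt j\,|\log(j/\lambda)|\le C|\sqrt j-\sqrt\lambda|\le C\sqrt{H_\lambda(j)}$. Otherwise, $j\log(j/\lambda)\le2H_\lambda(j)$.

By (1), with $k\sim p_\theta$,

$$
1+\chi^2(p_\theta\|\overline{p_\theta})=\mathbb E\,\frac{p_\theta(k)}{\overline{p_\theta}(k)}
\le\mathbb E\exp\Big\{C\zeta\sum_i\big(1+H_{m\theta_i}(k_i)\big)\Big\}.
$$

The Chernoff bound gives $\mathbb P(H_{m\theta_i}(k_i)>t)\le2e^{-t}$. Hölder's inequality completes the proof. ∎

Next, group the boxes into *windows*. Fix an integer $T$ and choose a shift $u$ uniformly from $\{0,\dots,T-1\}^d$. The window of $x\in\mathbb R_+^d$ is determined by the integers $\lfloor(\lfloor\sqrt{x_i}/\zeta\rfloor+u_i)/T\rfloor$. Each window contains at most $T^d$ boxes. Let $\mathcal C$ be the convex cone generated by $\mathcal M$, and set

$$
F(P)=\sum_{\text{windows }w}\ \inf_{Q\in\mathcal C}\big\|\overline P\,\mathbf 1_w-Q\big\|_1 .
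$$

**Lemma 5.4 (The coarse distance is local).** For every $P$ and every shift, $d_{\rm TV}(\overline P,\mathcal M)\le F(P)$. If $P\in\mathcal M$, then

$$
\mathbb E_uF(P)\le\sqrt{C_d\zeta}+\frac{4d}{\zeta T}.
$$

*Proof.* The sum of the local minimizers belongs to $\mathcal C$ and is within $F(P)$ of $\overline P$ in $\ell_1$. Normalizing it at most doubles this distance, which proves the first claim.

If $P=\int p_\theta\,d\Pi$, let $Q_w$ be the part of the integral for which $m\theta$ lies in $w$. Draw $\theta\sim\Pi$ and then $k\sim p_\theta$. We have

$$
F(P)\le\|P-\overline P\|_1+\sum_w\|P\mathbf 1_w-Q_w\|_1
\le\sqrt{C_d\zeta}+2\,\mathbb P(k\text{ and }m\theta\text{ lie in different windows}).
$$

Since $\mathbb E|\sqrt{k_i}-\sqrt{m\theta_i}|\le1$, the last probability averages over $u$ to at most $d(1/\zeta+1)/T$. ∎

The next lemma estimates each local term with small bias, even when its window contains few observations.

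**Lemma 5.5 (Bias correction).** Fix $b\in\mathbb N$ and $\tau>0$. Let $f:\mathbb R_+^b\to\mathbb R$ be 1-Lipschitz for the $\ell_1$ norm. There is $g:\mathbb Z_+^b\to\mathbb R$ such that, for every $\lambda$ and independent $N_i\sim\text{Poisson}(\lambda_i)$,

$$
|\mathbb E_\lambda g(N)-f(\lambda)|\le\tau(1+\|\lambda\|_1),\qquad
\operatorname{Var}_\lambda g(N)\le2\|\lambda\|_1+C_{b,\tau}.
$$

*Proof.* The bias $B_f(\lambda)=f(\lambda)-\mathbb E_\lambda f(N)$ is 2-Lipschitz, and $|B_f(\lambda)|\le\sqrt{b\|\lambda\|_1}$. Fix a compactly supported Lipschitz function $\phi$ with values in $[0,1]$ that equals one when $\|\lambda\|_1\le b/\tau^2$. Then $|B_f-\phi B_f|\le\tau\|\lambda\|_1$. By Arzelà–Ascoli, the family $\{\phi B_f\}_f$ is totally bounded in the space of continuous functions vanishing at infinity.

The functions $\lambda\mapsto\mathbb P_\lambda(N=j)$ span a dense subspace of this space. Indeed, if a finite signed measure annihilates them, then every derivative of its Laplace transform vanishes at $(1,\dots,1)$, so the measure is zero.

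Hence there is a finite list of finitely supported functions $h$, depending only on $b$ and $\tau$, such that each $\phi B_f$ is uniformly within $\tau$ of some $\mathbb E_\lambda h(N)$. Take $g=f+h$. The Efron–Stein inequality gives $\operatorname{Var}_\lambda f(N)\le\|\lambda\|_1$, and the variance bound follows. ∎

Each term of $F(P)$ is a positively homogeneous, 1-Lipschitz function of at most $T^d$ box probabilities. Apply Lemma 5.5 to the box frequencies in each window, sum over windows, and divide by $K$. The windows are independent under Poisson sampling. For $K\ge\sqrt D$, the resulting estimator satisfies, for every $P$ and every shift,

$$
\mathbb E|\widehat F-F(P)|\le C_{d,\zeta}\,\tau+C_{d,\zeta,T,\tau}\,D^{-1/4}. \tag{7}
$$

### 5.3 Proof of the upper bound

Fix $t>(z_\alpha+z_\beta)/(2\sqrt2)$, and choose $z$ with $z_\alpha<z<2\sqrt2\,t-z_\beta$. Put

$$
K=\frac{t\sqrt D}{\varepsilon^2},\qquad\eta=\varepsilon^{1/20},\qquad\text{so that}\quad s=\frac{\sqrt2\,\varepsilon^2}t .
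$$

We first apply Theorem 4.3 to a preliminary sample.

*Case (I).* Use $\delta=\varepsilon^3$. Set $W_0=\widehat W$, $L=0$ and $F=\widehat F=0$. For $C_0$ large, the preliminary sample has size $O(\sqrt D/\varepsilon)=o(K)$.

*Case (II), when (I) fails.* Use $\delta=\varepsilon^{1/5}$, which again costs $O(\sqrt D/\varepsilon)$ blocks. Let $W_0$ be the box average of $\widehat W$, and let $L$ be box averaging. This is an orthogonal projection because $W$ is constant on boxes. Here $\Delta=\|P-\overline P\|_W^2$, and data processing gives $\chi^2\le\Delta+\chi^2(P\|\widehat W)$.

For $P\in\mathcal M$, Lemma 5.3 and the second bound of Theorem 4.3 give $\mathbb E\Delta\le C_d\zeta/\delta$. Choose the parameters in the following order.

- Take $\zeta$ small, and then $T$ large, so that $\mathbb E\Delta\le\varepsilon^3$ and $\mathbb E_uF(P)\le\varepsilon^3$ for all $P\in\mathcal M$.
- Take $\tau$ small, and then $m$ large, so that (7) is at most $\varepsilon^3$ and $\operatorname{rank}(L)\le\varepsilon D$.

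For each $\varepsilon$, only finitely many $d$ violate (I). These requirements therefore define $m_0(\varepsilon)$.

*The test.* Draw a fresh Poisson$(K)$ sample. Let $\widehat{\chi^2}$ be the estimator of Lemma 5.2 with the zero projection. Reject if

$$
\widehat{\chi^2}>\varepsilon^{1/10},\qquad\text{or}\qquad\widehat F>\varepsilon^2,\qquad\text{or}\qquad\widehat\Delta>zs .
$$

We argue conditionally on the preliminary sample and the shift. Lemma 5.2 holds along arbitrary sequences, so its conclusions are uniform. By (5) and (7), for every $P$,

$$
\widehat{\chi^2}=\chi^2+o_{\mathbb P}(\chi^2+\varepsilon^{1/10}),\qquad\widehat F=F(P)+o_{\mathbb P}(\varepsilon^2).
$$

Whenever $\chi^2\le2\varepsilon^{1/10}$, we have $\gamma\to0$, so (6) applies.

Suppose $P\in\mathcal M$. By Markov's inequality, $\chi^2=o_{\mathbb P}(\varepsilon^{1/10})$, $F(P)=o_{\mathbb P}(\varepsilon^2)$ and $\Delta=o_{\mathbb P}(s)$. The rejection probability is therefore at most $1-\Phi(z)+o(1)<\alpha$.

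Suppose $d_{\rm TV}(P,\mathcal M)\ge\varepsilon$. If $\chi^2>2\varepsilon^{1/10}$ or $F(P)>2\varepsilon^2$, the test rejects with probability tending to one. Otherwise, let $Q=W_0$ in case (I) and $Q=\overline P$ in case (II). By Theorem 4.3 or Lemma 5.4, $d_{\rm TV}(Q,\mathcal M)=o(\varepsilon)$. Cauchy–Schwarz gives

$$
\Delta=\|P-Q\|_W^2\ge\frac{\|P-Q\|_1^2}{1+\eta}\ge(4-o(1))\,\varepsilon^2=(2\sqrt2\,t-o(1))\,s .
$$

By (6), the acceptance probability is at most $\Phi(z-2\sqrt2\,t)+o(1)<\beta$. ∎

### 5.4 Proof of the lower bound

Fix $0<t<(z_\alpha+z_\beta)/(2\sqrt2)$ and let $K=t\sqrt D/\varepsilon^2$. Choose $\nu>0$ so that

$$
v:=2\sqrt2\,t(1+\nu)^3<z_\alpha+z_\beta .
$$

The uniform law on $\mathcal T$ belongs to $\mathcal M$, since it is the Dirichlet$(1,\dots,1)$ mixture. For alternatives, take independent uniform signs $\sigma_k$ and put

$$
P_\sigma(k)=\frac{1+h\sigma_k}D,\qquad h=2\varepsilon(1+\nu).
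$$

The total mass of $P_\sigma$ is $1+o_{\mathbb P}(\varepsilon)$.

*Separation.* Let $G=\{k:R(k)\le D^{-7/8}\}$, which omits at most $D^{7/8}$ points. By Lemma 4.1, $\sum_{k\in G}p_\theta(k)^2\le CD^{-3/8}$ for every $\theta$. The net of Lemma 4.2 with $\xi=D^{-2}$ has $\log|\mathcal N|\le C\log^2D$. Hoeffding's inequality and a union bound show that, with probability tending to one,

$$
\sup_{Q\in\mathcal M}\sum_{k\in G}\sigma_kQ(k)\le D^{-1/6}=o(\varepsilon).
$$

On the other hand, $\sum_{k\in G}\sigma_kP_\sigma(k)=h(1+o_{\mathbb P}(1))$. Thus the normalization of $P_\sigma$ is $\varepsilon$-far from $\mathcal M$ with probability tending to one.

*Likelihood ratio.* Observe independent Poisson counts with means $(1+\nu)KP_\sigma(k)$, or with the common mean $\lambda=(1+\nu)K/D\to0$ under the null. In either case there are at least $K$ blocks with probability tending to one. After averaging over $\sigma$, the likelihood ratio is $\prod_k\ell(N_k)$, where

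$$
\ell(N)=\tfrac12e^{-\lambda h}(1+h)^N+\tfrac12e^{\lambda h}(1-h)^N .
$$

Under the null, $\mathbb E\ell=1$ and $D\operatorname{Var}\ell=D(\cosh(\lambda h^2)-1)\to v^2$. Taylor expansion in $h$ bounds $|\ell(N)-1|$ by $C\lambda h^2$ for $N\le1$, and by $Ch^2N^22^N$ for $N\ge2$. Hence $D\,\mathbb E|\ell-1|^3\le CD\lambda^2h^6\to0$.

Expanding the logarithm and applying Lyapunov's theorem, we find that the log-likelihood ratio converges to $N(-v^2/2,v^2)$. By the Neyman–Pearson lemma, every test of level $\alpha+o(1)$ has average type II error at least $\Phi(z_\alpha-v)-o(1)>\beta$. So $K$ blocks do not suffice, and Theorem 5.1 is proved. ∎

The same tools give a bound that involves no limit.

**Corollary 5.6 (Finite-sample bound).** For all $m\ge C_0d$ and $0<\varepsilon<1/2$,

$$
K^*\le C_{\alpha,\beta}\,\sqrt D\,\big(\varepsilon^{-2}+e^{-cd}\varepsilon^{-10}\big).
$$

*Proof.* Let $a>0$ be small. Use Theorem 4.3 with $\delta=a\varepsilon^2$, and Lemma 5.2 with $W_0=\widehat W$, $\eta=1$, $L=0$ and $s=a\varepsilon^2$. Under the null, $\mathbb E\Delta\le a\varepsilon^2$. Under the alternative, $\Delta\ge(2\varepsilon-2\delta)^2/2\ge\varepsilon^2$. By (5), $\operatorname{Var}\widehat\Delta\le Ca(\Delta+\varepsilon^2)^2$. Reject when $\widehat\Delta>\varepsilon^2/2$, and apply Markov's and Chebyshev's inequalities. Passing to a fixed sample size costs a constant factor. ∎

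## 6 When the square-root law fails

The hypothesis $m\ge C_0d$ can be weakened by at most a constant factor.

**Theorem 6.1 (Breakdown at linear alphabet size).** There is a universal $\varepsilon_0>0$ with the following property. For every $b<1$ and $\alpha,\beta\in(0,1/2)$, there are $\rho>0$ and $m_1$ such that

$$
K^*(d,m,\varepsilon)\ge D^{\,b}\qquad\text{whenever }m_1\le m\le\rho d\text{ and }\varepsilon\le\varepsilon_0 .
$$

*Proof.* Fix a small $a>0$ with $1-5a>b$. Limits are taken as $m\to\infty$, uniformly in $d\ge m/\rho$. We work with laws of sequences. View each symbol as a pair consisting of one of $q=\lfloor d/2\rfloor$ letters and a sign. A leftover symbol is treated as an extra letter with positive sign.

*Step 1: almost disjoint components.* Put $t=\lceil2m/a\rceil$ and $h=\lceil(1-3a)m\rceil$. A random set of $t$ letters meets a given one in at least $h$ letters with probability at most $\binom th^2/\binom qh$. Greedy selection therefore gives a family $\mathcal G$ of $t$-sets, with pairwise intersections smaller than $h$, of size

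$$
n\ge(q/m)^h\,4^{-t}\ge D^{1-4a}.
$$

The last inequality holds for small $\rho$, because $D\le(2ed/m)^m$.

Let $E_g$ be the event that all letters of a block lie in $g$ and at least $(1-a)m$ of them are distinct. These events are disjoint. If the letters are i.i.d. uniform on $g$, then the number of repeats is dominated by a Binomial$(m,a/2)$ variable, so $E_g$ has probability $1-o(1)$.

We claim that for every law $\theta$ on symbols there is $g_0\in\mathcal G$ with

$$
\theta^{\otimes m}\Big(\bigcup_{g\ne g_0}E_g\Big)=o(1),\quad\text{uniformly in }\theta. \tag{8}
$$

Call $g$ heavy if its letters carry $\theta$-mass at least $1-m^{-1/2}$. On $E_g$, the first $m-\lfloor am\rfloor$ letters include at least $h$ distinct ones, and so determine $g$. The union of the $E_g$ over sets that are not heavy thus has probability at most $(1-m^{-1/2})^{\lfloor am\rfloor}=o(1)$.

If two sets are heavy, then on average at most $2\sqrt m$ observations fall outside their intersection. Every event $E_g$ requires at least $2am$ such observations. By Markov's inequality, the entire union then has probability $o(1)$. This proves (8).

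*Step 2: a witness for the signs.* Let $\nu_y$ be the law of $m$ i.i.d. signs with mean $y/\sqrt m$. For $U\ge0$, set

$$
Q_U=\nu_1+\nu_{-1}+(U-1)\nu_0 .
$$

This is a nonnegative measure, because $(\nu_1+\nu_{-1})/\nu_0\ge2(1-1/m)^{m/2}\ge1$.

Let $S$ be the sum of the signs and $\omega=e^{-\pi^2/2}$. Define $\psi=\omega+\cos(\pi S/\sqrt m)$ when $|S|\le m^{3/4}$, and $\psi=2$ otherwise. For i.i.d. signs with mean $\mu$, we have $\mathbb E\psi\ge-o(1)$ uniformly in $\mu$. Indeed, if $|\mu|\le2m^{-1/4}$, then

$$
|\mathbb Ee^{i\pi S/\sqrt m}|=\big(1-(1-\mu^2)\sin^2(\pi/\sqrt m)\big)^{m/2}\to\omega .
$$

For larger $|\mu|$, $\psi=2$ with probability tending to one. In contrast, $\nu_y(\psi)\to\omega(1+\cos\pi y)$, so $Q_0(\psi)\to-2\omega$.

*Step 3: two priors.* Let $L=\lceil1/a\rceil$. The Lagrange weights that extrapolate from the nodes $4^0,\dots,4^L$ to zero are

$$
\ell_j=\prod_{i\ne j}(1-4^{j-i})^{-1},\qquad|\ell_j|\le C\,4^{-j(j+1)/2}.
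$$

The measures $\sum_j\ell_j^+\delta_{4^j}$ and $\delta_0+\sum_j\ell_j^-\delta_{4^j}$ have equal moments of orders $0,\dots,L$. Normalize them to probability laws $\Pi_0$ and $\Pi_1$. Their common mean is at most $C$, and $\Pi_1\{0\}\ge c$, with constants independent of $L$.

Draw $(U_g)_{g\in\mathcal G}$ i.i.d. from one of these laws, and form the exchangeable measure

$$
P_U=\frac1n\sum_{g\in\mathcal G}\mathrm{Unif}(g)^{\otimes m}\otimes Q_{U_g}.
$$

Its mass is at least one, and at most $C$ with probability tending to one. Under $\Pi_0$ every $U_g\ge1$, so the normalization of $P_U$ lies in $\mathcal M$.

Under $\Pi_1$, define a function $\Psi$ on blocks by

$$
\Psi=\begin{cases}\psi&\text{on }E_g\text{ when }U_g=0,\\ 0&\text{on }E_g\text{ when }U_g>0,\\ 2&\text{outside }\bigcup_gE_g.\end{cases}
$$

Off the event in (8), either $\Psi\ge\psi$ everywhere or $\Psi\ge0$ everywhere, according to whether $U_{g_0}=0$. Hence $\Psi$ has mean at least $-o(1)$ under every law in $\mathcal M$. But $P_U(\Psi)\to-2\omega\,\Pi_1\{0\}$ in probability. Since $|\Psi|\le2$, the normalization of $P_U$ is $\varepsilon_0$-far from $\mathcal M$ with probability tending to one, for a universal $\varepsilon_0$.

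*Step 4: indistinguishability.* Let $K=n^{1-1/L}$ and $\lambda=2K/n$. A Poisson sample with intensity $2KP_U$ has at least $K$ blocks with probability tending to one. Because $Q_U=Q_0+U\nu_0$, this sample can be simulated from independent Poisson$(\lambda U_g)$ counts without knowing $U$.

Expand the Poisson mass function in powers of $\lambda U_g$. The terms of degree at most $L$ agree under the two priors. The total variation distance between the two experiments is therefore at most

$$
n\sum_{j>L}\frac{(2\lambda4^L)^j}{j!}\le C_L\,n^{-1/L}\to0 .
$$

Thus $K^*>K\ge D^{(1-4a)(1-a)}\ge D^b$. ∎

## 7 Binary benchmark responses

### 7.1 How many subjects does a formal test need?

The item layer of the hierarchy in [14] treats the answers within a subject as i.i.d. Bernoulli variables, given a latent accuracy. Suppose the subjects supply i.i.d. exchangeable blocks of $m$ answers. This layer is then exactly the hypothesis $P\in\mathcal M$, with $d=2$ and $D=m+1$. At level $0.05$ and power $0.8$, Theorem 5.1 gives

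$$
K^*\sim c_*\frac{\sqrt m}{\varepsilon^2},\qquad c_*\approx0.88,
$$

as first $m\to\infty$ and then $\varepsilon\to0$.

The assumption can therefore be tested with far fewer subjects than there are questions per subject. The test detects departures such as Example 3.2, which correlation diagnostics miss. Adding questions cannot replace adding subjects, however, because longer blocks allow more ways for the model to fail.

Total variation is a convenient scale for this application. If $d_{\rm TV}(P,\mathcal M)<\varepsilon$, then every tail bound valid for all de Finetti mixtures holds under $P$ with an additive error $\varepsilon$.

### 7.2 Limitations

First, the function $m_0$ comes from a compactness argument and is not explicit. For binary data the sharp constant is thus an asymptotic statement, and it should not be read as a guarantee for a benchmark with 57 subjects. Corollary 5.6 is nonasymptotic, but has a weaker dependence on $\varepsilon$ when $d$ is small.

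Second, Theorems 5.1 and 6.1 place the transition at $m\asymp d$, but do not identify the critical ratio.

Third, we assume blocks of equal length and test only one layer of the hierarchy. We have not optimized computation.

## 8 Conclusion

We determined the minimax sample size for testing whether long exchangeable blocks come from a de Finetti mixture. To first order it equals the sample size for testing the uniform law on count vectors, with the same constant. This holds for binary data and for alphabets as large as a constant fraction of the block length. When the alphabet is a large multiple of the block length, the exponent of $D$ rises from $1/2$ to nearly $1$. The exponent at intermediate ratios $m/d$, and an effective version of the binary result, remain open.
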